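# A STRONG CONVERGENCE THEOREM WITH AN EVALUATION BOUND FOR DEMIGENERALIZED MAPPINGS WITH UNKNOWN CONSTANTS IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahashi's shrinking projection method for two demigeneralized mappings and a maximal monotone operator needs the constants of the mappings as input. We give a shrinking projection method that needs no information about these constants. It converges strongly to the generalized projection of the initial point onto the nonempty common fixed point set of finitely many closed demigeneralized mappings, in every uniformly convex and smooth Banach space of dimension at least two. For all tolerances below an initial one, we bound the number of evaluations of the mappings needed to reach the tolerance; projections and other auxiliary computations are exact and are not counted. In $L^p[0,1]$, $1<p<\infty$, and for a fixed number of mappings, the bound is optimal up to a constant factor, even among deterministic methods that know the constants and a bound on the solution.

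2020 *Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Demigeneralized mapping, generalized projection, shrinking projection method, parameter-free method, oracle complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $U:C\to H$ have a nonempty fixed point set $F(U)$. The mapping $U$ is demicontractive [8] with constant $k<1$ if
$$\|Ux-q\|^2\le\|x-q\|^2+k\|x-Ux\|^2,\quad \forall x\in C,\ q\in F(U).$$
Strict pseudo-contractions [3] and generalized hybrid mappings [13] with fixed points are examples. The inequality can be rewritten as $2\langle x-q,x-Ux\rangle\ge(1-k)\|x-Ux\|^2$.

Takahashi, Wen and Yao [23] carried this form over to a smooth Banach space $E$ with duality mapping $J$. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For $\eta<1$, a mapping $U:C\to E$ with $F(U)\neq\emptyset$ is *$\eta$-demigeneralized* if
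$$2\langle x-q,Jx-JUx\rangle\ge(1-\eta)\phi(x,Ux),\quad\forall x\in C,\ q\in F(U).\tag{1.1}$$
Building on the shrinking projection method of Takahashi, Takeuchi and Kubota [22], Takahashi proved the following theorem, in which $\Pi$ denotes the generalized projection.

**Theorem 1.1** ([21, Theorem 3.2])**.** *Let $E$ be uniformly convex and uniformly smooth, and let $C\subset E$ be nonempty with $C$ and $JC$ closed and convex. Let $A\subset E\times E^*$ be maximal monotone and put $Q_r=(J+rA)^{-1}J$. Let $S,T:C\to C$ be demiclosed and demigeneralized with constants $\eta,\tau<1$, and suppose that $\Omega=F(S)\cap F(T)\cap A^{-1}0\ne\emptyset$. Take $\alpha_n,\beta_n\in[0,1]$ bounded away from $1$, and $r_n>0$ bounded away from $0$. Starting from $x_1\in C=C_1$, put*
$$v_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JSx_n),\quad z_n=J^{-1}(\beta_nJv_n+(1-\beta_n)JTv_n),\quad u_n=Q_{r_n}z_n.$$
*Let $C_{n+1}$ consist of those $z\in C_n$ for which*
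$$\begin{aligned}
2\langle x_n-z,Jx_n-Jv_n\rangle&\ge(1-\eta)\phi(x_n,v_n),\\
2\langle v_n-z,Jv_n-Jz_n\rangle&\ge(1-\tau)\phi(v_n,z_n),\\
2\langle z_n-z,Jz_n-Ju_n\rangle&\ge\phi(z_n,u_n)+\phi(u_n,z_n),
\end{aligned}$$
*and put $x_{n+1}=\Pi_{C_{n+1}}x_1$. Then $x_n\to\Pi_\Omega x_1$.*

Schemes of this type have been extended to finite families and Bregman distances by Orouji, Soori, O'Regan and Agarwal [16], whose mappings are also Bregman quasi-nonexpansive, and by Ali, Lawan, Ugwunnadi, Khan and Darvish [2]. For related shrinking methods, it is known that the geometry of the space can be weakened [12], that closedness can replace demiclosedness [18], and that nonsummable errors can be treated [9]. We know of no result in this line that dispenses with a known bound on the constants.

Such a bound is essential in Theorem 1.1. Take $E=C=\mathbb R$, $T=I$, $A=0$, $x_1=1$ and $Sx=-\lambda x$ with $\lambda>0$. Then $S$ is demigeneralized with constant $(\lambda-1)/(\lambda+1)$. If the scheme is run with a guess $\eta'<1$ and $(1-\eta')(1-\alpha_1)(1+\lambda)>2$, the first step permanently removes the only solution. Thus every guess fails for some linear mapping. Moreover, Theorem 1.1 gives no bound on the number of steps.

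In this paper we construct a different shrinking projection method, in which the constants do not appear. Let $E$ be uniformly convex and smooth with $\dim E\ge2$, and let $\Omega\ne\emptyset$ be the common fixed point set of finitely many closed $\eta_i$-demigeneralized mappings. Our results are as follows.

1. The iterates converge strongly to $z_0=\Pi_\Omega x_1$ (Theorem 3.3). This solves the problem of Theorem 1.1 without knowledge of $\eta$ and $\tau$. Uniform smoothness, the condition on $JC$ and the invariance of $C$ are not needed (Theorem 4.1).
2. Let $\varepsilon_1>0$ be the initial tolerance of the method, $D=\max\{\varepsilon_1,\|x_1\|+\|z_0\|\}$ and $\theta=\min\{1,\min_i(1-\eta_i)\}$. For every $\varepsilon\le\varepsilon_1$, the same run finds a point $y$ with residual (3.1) at most $\varepsilon$ and $\phi(y,x_1)\le\phi(z_0,x_1)$ within $K/\delta(\theta\varepsilon/(KD))$ evaluations of each mapping. Here $\delta$ is the modulus of convexity and $K$ is an absolute constant. An error estimate for the iterates follows.
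3. In $L^p[0,1]$, $1<p<\infty$, this bound has order $(D/(\theta\varepsilon))^{\max\{p,2\}}$. No deterministic method has a smaller worst-case order, even if it is given $\theta$, $D$ and $\varepsilon$ (Theorem 4.3).

Several ingredients come from elsewhere. Accumulating half-spaces whose boundaries pass through trial points is familiar from nonmonotone variational inequalities [24]. Projections onto tentatively deepened cuts occur in level methods [14], and switching between constraint and objective directions goes back to Polyak [17]. The lower bound is a resisting oracle argument in the manner of Nemirovsky and Yudin [15].

Adaptation to unknown parameters is well studied in convex minimization. Carmon and Hinder [4] bisect over complete runs of a Euclidean gradient method and lose a doubly logarithmic factor; see [10] for unknown growth and smoothness and [6] for conic lifting. Our main tool is Lemma 3.2. It changes the trial depth after every evaluation, so that searching for the right depth has only an additive cost, in any uniformly convex space.

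## 2. Preliminaries

From now on, $E$ is a real uniformly convex and smooth Banach space with $\dim E\ge2$, and $C$ is a nonempty closed convex subset of $E$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The space $E$ is reflexive, and $J:E\to E^*$ is a norm-to-weak continuous bijection; see [20]. The metric projection onto $C$ is denoted by $P_C$. The modulus of convexity
$$\delta(t)=\inf\Big\{1-\frac{\|x+y\|}2:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\Big\}$$
is positive and nondecreasing on $(0,2]$. Taking $\|x\|=1$ and $y=(1-t)x$ shows that $\delta(t)\le t/2$.

**Lemma 2.1** (Figiel [5])**.** *There is an absolute constant $K_0$ such that, for $0<s\le t\le2$,*
$$\frac{\delta(s)}s\le\frac{\delta(t)}t\qquad\text{and}\qquad\frac{\delta(s)}{s^2}\le K_0\frac{\delta(t)}{t^2}.$$

The function $\phi(\cdot,y)$ is convex and continuous and vanishes only at $y$. Also,
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2,\tag{2.1}$$
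$$2\langle x-y,Jx-Jy\rangle=\phi(x,y)+\phi(y,x).\tag{2.2}$$
The generalized projection $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$.

**Lemma 2.2** ([1, 11])**.** *If $x\in E$ and $y\in C$, then $\phi(y,\Pi_Cx)\le\phi(y,x)-\phi(\Pi_Cx,x)$.*

The next lemma is a version of estimates in [1, 11]. We prove the form that we use.

**Lemma 2.3.** *Let $0<\gamma\le B$. If $\|u\|,\|v\|\le B$ and $\|u-v\|\ge\gamma$, then*
$$\phi(u,v)\ge\frac{B^2}{K_0}\,\delta\Big(\frac\gamma{2B}\Big).$$
*In particular, $\phi(u_n,v_n)\to0$ implies $u_n-v_n\to0$ for bounded sequences.*

*Proof.* Put $a=\|u\|$ and $b=\|v\|$. If $|a-b|\ge\gamma/4$, then $\phi(u,v)\ge\gamma^2/16$, and the claim follows from Lemma 2.1 with $s=\gamma/(2B)$ and $t=2$.

Otherwise $r=\min\{a,b\}$ is positive, because $a+b\ge\gamma$. Put $\hat u=u/a$ and $\hat v=v/b$. From $\gamma\le r\|\hat u-\hat v\|+|a-b|$ we get $\|\hat u-\hat v\|\ge\gamma/(2r)$. Hence
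$$\langle\hat u,J\hat v\rangle\le\|\hat u+\hat v\|-1\le1-2\delta\Big(\frac\gamma{2r}\Big),$$
and therefore
$$\phi(u,v)=(a-b)^2+2ab(1-\langle\hat u,J\hat v\rangle)\ge4r^2\delta\Big(\frac\gamma{2r}\Big).$$
Since $r\le B$, Lemma 2.1 finishes the proof. $\square$

If $A\subset E\times E^*$ is maximal monotone and $r>0$, the generalized resolvent $Q_r=(J+rA)^{-1}J$ is single-valued and defined on all of $E$, and $F(Q_r)=A^{-1}0$; see [19] and [21, Section 2].

## 3. Main Result

We call $U:C\to E$ *closed* if $y_n\in C$, $y_n\to y$ and $y_n-Uy_n\to0$ imply $y=Uy$. It is *demiclosed* if the same holds with $y_n\rightharpoonup y$. Continuous mappings and demiclosed mappings are closed.

**Examples.**

(1) In a Hilbert space, a $k$-strict pseudo-contraction with a fixed point is $k$-demigeneralized and continuous. A generalized hybrid mapping with a fixed point is $0$-demigeneralized and demiclosed [13].

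(2) Let $A$ be maximal monotone with $C\cap A^{-1}0\ne\emptyset$. Then the restriction of $Q_r$ to $C$ is $0$-demigeneralized and closed. Indeed, monotonicity gives $\langle Q_ry-q,Jy-JQ_ry\rangle\ge0$ for $q\in A^{-1}0$, and (1.1) follows from (2.2). If $y_n\to y$ and $Q_ry_n\to y$, then $Jy_n-JQ_ry_n\rightharpoonup0$. For $(a,a^*)\in A$, passing to the limit in
$$\langle Q_ry_n-a,\ r^{-1}(Jy_n-JQ_ry_n)-a^*\rangle\ge0$$
gives $\langle y-a,-a^*\rangle\ge0$. By maximality, $0\in Ay$.

Let $U_i:C\to E$ be $\eta_i$-demigeneralized for $i=1,\dots,m$, and assume that $\Omega=\bigcap_iF(U_i)\ne\emptyset$. This set is closed and convex [21, Lemma 3.1]. Define the *residual* of $y\in C$ by
$$\rho(y)=\max_{1\le i\le m}\frac{\phi(y,U_iy)}{\|Jy-JU_iy\|},\tag{3.1}$$
where a quotient is $0$ if $U_iy=y$. The $i$-th quotient is twice the distance from $y$ to $\{z\in E:\phi(z,U_iy)\le\phi(z,y)\}$. In a Hilbert space, $\rho(y)=\max_i\|y-U_iy\|$.

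For $y\notin\Omega$, let $i$ be the first index attaining the maximum and put
$$g(y)=\frac{Jy-JU_iy}{\|Jy-JU_iy\|}.$$
For $y\in\Omega$, put $g(y)=0$. One evaluation of each $U_i$ determines $\rho(y)$ and $g(y)$. With $\theta=\min\{1,1-\eta_1,\dots,1-\eta_m\}$, inequality (1.1) gives
$$\langle y-q,g(y)\rangle\ge\frac\theta2\rho(y),\quad\forall y\in C,\ q\in\Omega.\tag{3.2}$$
The number $\theta$ will be used only in the analysis.

**Lemma 3.1.** *If $\{y_n\}\subset C$ is bounded and $\rho(y_n)\to0$, then $y_n-U_iy_n\to0$ for every $i$.*

*Proof.* By (2.1) and (3.1),
$$(\|U_iy_n\|-\|y_n\|)^2\le\phi(y_n,U_iy_n)\le\rho(y_n)(\|y_n\|+\|U_iy_n\|).$$
Thus $\{U_iy_n\}$ is bounded and $\phi(y_n,U_iy_n)\to0$. Apply Lemma 2.3. $\square$

By (3.2), the cut at $y$ can safely be made to depth $\theta\rho(y)/2$, but this depth is unknown. The following procedure handles a whole interval $[\alpha,\beta]$ of depths at once.

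**The midpoint search.** The data are a point $c\in C$, a mapping $G:C\to E^*$ with $\|G(y)\|\le1$ for all $y$, and numbers $M\ge1$ and $0<\alpha\le\beta$. Put
$$a=\frac1\beta,\qquad b=\frac1\alpha,\qquad h=2M\delta\Big(\frac1{2M}\Big)\in\Big(0,\frac12\Big].$$
Suppose that $k\ge1$ and that $w_1,\dots,w_{k-1}\in C$ have been chosen. For $s>0$, define
$$Z_k(s)=\{z\in C:\langle w_l-z,G(w_l)\rangle\ge1/s\ \text{ for all }l<k\},\qquad f_k(s)=s\operatorname{dist}(c,Z_k(s)),$$
with $f_k(s)=\infty$ if $Z_k(s)=\emptyset$. Stop if $f_k(s)>M$ for every $s\in[a,b]$. Otherwise put
$$\mu_k=\inf_{[a,2b]}f_k,\qquad I_k=\{s\in[a,2b]:f_k(s)<\mu_k+h\},$$
let $s_k$ be the midpoint of $I_k$, and choose $w_k=P_{Z_k(s_k)}c$.

**Lemma 3.2.** *The midpoint search is well defined and stops after choosing at most*
$$\frac3{\delta(1/(2M))}+\log_2\frac\beta\alpha$$
*points. For every $\gamma\in[\alpha,\beta]$ and every $z\in C$ with $\|z-c\|\le M\gamma$, some chosen point $w$ satisfies $\langle w-z,G(w)\rangle<\gamma$.*

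*Proof.* We first show that $f_k$ is convex. Let $z'\in Z_k(s')$, $z''\in Z_k(s'')$, $t\in[0,1]$ and $s=(1-t)s'+ts''$. Then $z=((1-t)s'z'+ts''z'')/s$ belongs to $Z_k(s)$, and
$$s\|z-c\|\le(1-t)s'\|z'-c\|+ts''\|z''-c\|.$$
This proves convexity. If the search does not stop at step $k$, then $0\le\mu_k\le M$, and $I_k$ is a nonempty interval on which $f_k$ is finite. So $w_k$ exists. Note also that $\mu_k+h\le2M$ and $f_{k+1}\ge f_k$.

Next we claim that
$$f_{k+1}(s_k)\ge\mu_k+h.\tag{3.3}$$
If not, there is $z\in Z_{k+1}(s_k)$ with $\lambda:=s_k\|z-c\|<\mu_k+h\le2M$. The vectors $s_k(z-c)$ and $s_k(w_k-c)$ have norms at most $\lambda$, and their distance is at least $s_k\langle w_k-z,G(w_k)\rangle\ge1$. In particular, $\lambda\ge1/2$. Since $(z+w_k)/2\in Z_k(s_k)$, Lemma 2.1 gives
$$\mu_k\le f_k(s_k)\le\lambda-\lambda\delta(1/\lambda)\le\lambda-h<\mu_k,$$
a contradiction.

We need a fact about the lengths $|\cdot|$ of sublevel sets. If $f:[a,2b]\to[0,\infty]$ is convex with finite infimum $\mu$, and $\mu<t\le t'$, then
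$$|\{f<t'\}|\le\frac{t'-\mu}{t-\mu}\,|\{f<t\}|.\tag{3.4}$$
Indeed, if $f(s)<t$, the homothety with center $s$ and ratio $(t-f(s))/(t'-f(s))$ maps $\{f<t'\}$ into $\{f<t\}$. Letting $f(s)\to\mu$ gives (3.4). All sublevel sets below are taken in $[a,2b]$.

Suppose that both $w_k$ and $w_{k+1}$ are chosen, and put $d=(\mu_{k+1}-\mu_k)/h\ge0$. We show that
$$|I_{k+1}|\le2^{4d-1}|I_k|.\tag{3.5}$$
If $d\ge1/2$, then $I_{k+1}\subset\{f_k<\mu_k+(1+d)h\}$ and (3.4) give
$$|I_{k+1}|\le(1+d)|I_k|\le4^d|I_k|\le2^{4d-1}|I_k|.$$
Now let $d<1/2$. The interval $\{f_{k+1}<\mu_k+h\}$ lies in $I_k$ and misses its midpoint by (3.3). Its length is therefore at most $|I_k|/2$. Applying (3.4) to $f_{k+1}$, we get
$$|I_{k+1}|\le\frac{|I_k|}{2(1-d)}\le\frac{1+2d}2|I_k|\le2^{4d-1}|I_k|.$$
This proves (3.5).

Put $N=2M/h=1/\delta(1/(2M))$, so that $N\ge4$. Suppose that $w_k$ is chosen. Since $\mu_1=0$ and $\mu_k\le M$, iterating (3.5) gives
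$$|I_k|\le2b\cdot2^{2N-(k-1)}.$$
On the other hand, there is $s\in[a,b]$ with $f_k(s)\le M$. For $s'\in[s,2s)$ we have $Z_k(s')\supset Z_k(s)$, and hence $f_k(s')\le(s'/s)M<2M$. By (3.4),
$$a\le|\{f_k<2M\}|\le N|I_k|.$$
Comparing the two estimates, we obtain
$$k\le2N+2+\log_2N+\log_2(b/a)\le3N+\log_2(\beta/\alpha).$$

Finally, let the search stop at step $k$, and let $\gamma$ and $z$ be as in the statement. Since $f_k(1/\gamma)>M$, we have $z\notin Z_k(1/\gamma)$. This is the last assertion. $\square$

**The method.** Choose $x_1\in C$ and $\varepsilon_1>0$, and put $C_1=C$ and $R_0=\varepsilon_1$. The method produces *test points* $y_1,y_2,\ldots\in C$ and evaluates the mappings only there. After the $n$-th test it puts
$$\begin{cases}C_{n+1}=\{z\in C_n:\langle y_n-z,g(y_n)\rangle\ge0\},\\ x_{n+1}=\Pi_{C_{n+1}}x_1.\end{cases}\tag{3.6}$$
The test points are produced in rounds $j=1,2,\dots$, each with three steps.

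*Step 1.* Run the midpoint search with $c=x_1$, $M=2^j$, $[\alpha,\beta]=[2^{-j}\varepsilon_1,\varepsilon_1]$ and
$$G(y)=\begin{cases}g(y),&\rho(y)>\varepsilon_j,\\ J(y-x_1)/\|y-x_1\|,&\rho(y)\le\varepsilon_j,\end{cases}$$
where the last quotient is $0$ for $y=x_1$. Every point chosen by the search is a test point.

*Step 2.* Let $\bar C_j$ and $\bar x_j$ be the current set and iterate in (3.6), and put
$$R_j=\max\{R_{j-1},\|x_1\|+\|\bar x_j\|\}.$$
Call the round *successful* if some test point $w$ of Step 1 satisfies
$$\rho(w)\le\varepsilon_j\quad\text{and}\quad\|w-x_1\|\le3R_j.\tag{3.7}$$
Put $\varepsilon_{j+1}=\varepsilon_j/2$ in that case, and $\varepsilon_{j+1}=\varepsilon_j$ otherwise.

*Step 3.* Put $V_1=\bar C_j$. As long as $V_k$ contains a point $z$ with $\phi(z,x_1)\le50R_j^2$, take $v_k=\Pi_{V_k}x_1$ as the next test point and put
$$V_{k+1}=\{z\in V_k:\langle v_k-z,g(v_k)\rangle\ge2^{-j}R_j\}.$$

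The deep cuts in Steps 1 and 3 may exclude solutions. They serve only to select test points, and only the cuts in (3.6) are kept.

**Theorem 3.3.** *Let $E$ be a uniformly convex and smooth Banach space with $\dim E\ge2$, and let $C\subset E$ be nonempty, closed and convex. For $i=1,\dots,m$, let $U_i:C\to E$ be closed and $\eta_i$-demigeneralized for some $\eta_i<1$, and suppose that $\Omega=\bigcap_iF(U_i)\ne\emptyset$. For any $x_1\in C$ and $\varepsilon_1>0$, the method above is well defined and has the following properties.*

(a) *The sequence $\{x_n\}$ converges strongly to $z_0=\Pi_\Omega x_1$.*

(b) *There is an absolute constant $K$ with the following property. Let $\theta=\min\{1,1-\eta_1,\dots,1-\eta_m\}$ and $D\ge\max\{\varepsilon_1,\|x_1\|+\|z_0\|\}$. Whenever $0<\varepsilon\le\varepsilon_1$ and*
$$n>\frac K{\delta\big(\theta\varepsilon/(KD)\big)},\tag{3.8}$$
*there is $k<n$ such that*
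$$\rho(y_k)\le\varepsilon\quad\text{and}\quad\phi(y_k,x_1)\le\frac{\phi(x_n,x_1)+\phi(z_0,x_1)}2\le\phi(z_0,x_1).\tag{3.9}$$

(c) *For $\varepsilon$ and $n$ as in* (b), *we have $\phi(z_0,x_n)\le2\omega(\varepsilon)$, where*
$$\omega(\varepsilon)=\phi(z_0,x_1)-\inf\{\phi(y,x_1):y\in C,\ \rho(y)\le\varepsilon\}.$$
*If all the $U_i$ are demiclosed, then $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* By (3.2), each $C_n$ is a closed convex set containing $\Omega$. So (3.6) is well defined, and
$$\phi(x_n,x_1)\le\phi(z_0,x_1)\le D^2.\tag{3.10}$$
By (2.1), $\|x_n\|\le\|x_1\|+D$. Hence
$$\varepsilon_1\le R_j\le3D,\qquad\|\bar x_j-x_1\|\le R_j,\qquad\phi(\bar x_j,x_1)\le R_j^2.\tag{3.11}$$

*Length of a round.* Put $N_j=1/\delta(2^{-j}/18)$. Then $N_j\ge j+1$, and $N_j\le N_{j+1}/2$ by Lemma 2.1. By Lemma 3.2, Step 1 of round $j$ makes at most $3N_j+j$ tests. It makes at least one, since $f_1=0$.

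In Step 3 we have $\phi(v_k,x_1)\le50R_j^2$, and thus $\|v_k\|\le9R_j$. Consecutive points satisfy $\|v_{k+1}-v_k\|\ge2^{-j}R_j$. Lemmas 2.2 and 2.3 give
$$\phi(v_{k+1},x_1)-\phi(v_k,x_1)\ge\phi(v_{k+1},v_k)\ge\frac{81R_j^2}{K_0N_j}.$$
So Step 3 makes at most $1+K_0N_j$ tests. Every round is therefore finite, and the number of tests in the first $j$ rounds is at most
$$(4+K_0)\sum_{i\le j}N_i\le(8+2K_0)N_j.\tag{3.12}$$

*What Step 3 provides.* Suppose that all tests of round $j$ have indices less than $n$. Let $u\in C_n$, $t\in(0,1]$ and $z=(1-t)u+tz_0$, and assume that $\phi(z,x_1)\le50R_j^2$. We claim that some test point $v$ of round $j$ satisfies
$$v\in\bar C_j,\qquad\phi(v,x_1)\le\phi(z,x_1),\qquad\rho(v)\le\frac{6D}{t\theta2^j}.\tag{3.13}$$
Indeed, $z\in C_n\subset V_1$. Since Step 3 stops, $z\in V_k\setminus V_{k+1}$ for some $k$. The point $v=v_k$ has the first two properties. Moreover, $\langle v-u,g(v)\rangle\ge0$ because $u\in C_n$. By (3.2) and (3.11),
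$$\frac{t\theta}2\rho(v)\le\langle v-z,g(v)\rangle<\frac{R_j}{2^j}\le\frac{3D}{2^j},$$
which gives the third property.

*Proof of* (a). The sequence $\{\phi(x_n,x_1)\}$ is nondecreasing and bounded. For $l\ge n$, Lemma 2.2 gives $\phi(x_l,x_n)\le\phi(x_l,x_1)-\phi(x_n,x_1)$. By Lemma 2.3, $\{x_n\}$ is a Cauchy sequence. Its limit $u$ lies in every $C_n$.

For $j\ge1$, put $z_j=(1-1/j)u+z_0/j$. Both $z_j$ and $\bar x_j$ tend to $u$, so
$$\phi(z_j,x_1)-\phi(\bar x_j,x_1)\to0.$$
By (3.11), $\phi(z_j,x_1)\le50R_j^2$ for all large $j$. Let $v^{(j)}$ be given by (3.13) with $t=1/j$. These points are bounded and $\rho(v^{(j)})\to0$. By Lemma 2.2,
$$\phi(v^{(j)},\bar x_j)\le\phi(z_j,x_1)-\phi(\bar x_j,x_1)\to0.$$
Thus $v^{(j)}\to u$ by Lemma 2.3. Lemma 3.1 and the closedness of the $U_i$ show that $u\in\Omega$. Since $\phi(u,x_1)\le\phi(z_0,x_1)$ by (3.10), we conclude that $u=z_0$.

*Decay of the tolerances.* We claim that round $j$ is successful whenever $2^j\varepsilon_j\ge12D/\theta$. Assume this inequality and put
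$$t=\frac{R_j}{3D}\in(0,1],\qquad z=(1-t)\bar x_j+tz_0,\qquad\gamma=\frac{2R_j}{2^j}.$$
Then
$$\|z-x_1\|\le R_j+tD\le2R_j=2^j\gamma,\qquad 2^{-j}\varepsilon_1\le\gamma\le\frac{t\theta\varepsilon_j}2\le\varepsilon_1.$$
By Lemma 3.2, some test point $w$ of Step 1 satisfies $\langle w-z,G(w)\rangle<\gamma$.

Suppose that $\rho(w)>\varepsilon_j$. Then $G(w)=g(w)$. Since $\langle w-\bar x_j,g(w)\rangle\ge0$, (3.2) gives $\langle w-z,G(w)\rangle\ge t\theta\rho(w)/2>\gamma$, which is impossible. Hence $\rho(w)\le\varepsilon_j$. By the definition of $G$,
$$\|w-x_1\|=\langle w-z,G(w)\rangle+\langle z-x_1,G(w)\rangle\le\gamma+2R_j\le3R_j.$$
So (3.7) holds, and the claim is proved.

The number $2^j\varepsilon_j$ starts at $2\varepsilon_1\le2D$. It is unchanged by a successful round and doubled by an unsuccessful one. By the claim,
$$\varepsilon_j\le\frac{24D}{\theta2^j},\quad\forall j\ge1.\tag{3.14}$$

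*Proof of* (b). Put $K=\max\{864,\,8+2K_0\}$, and let $j$ be the least integer with $2^j\ge24D/(\theta\varepsilon)$. Then $2^{-j}/18>\theta\varepsilon/(864D)$. By (3.8) and (3.12), all tests of the first $j$ rounds have indices less than $n$. The last inequality in (3.9) follows from (3.10). For the other two we distinguish two cases.

Suppose first that $\phi(z_0,x_1)\le50R_j^2$. The point $z=(x_n+z_0)/2$ satisfies
$$\phi(z,x_1)\le\frac{\phi(x_n,x_1)+\phi(z_0,x_1)}2\le50R_j^2.$$
Since $12D/(\theta2^j)\le\varepsilon$, the test point given by (3.13) with $u=x_n$ and $t=1/2$ satisfies (3.9).

Suppose next that $\phi(z_0,x_1)>50R_j^2$. By (3.14), $\varepsilon_{j+1}\le\varepsilon/2<\varepsilon_1$, so at least one of the first $j$ rounds was successful. Let $i\le j$ be the last such round, and let $w$ be a point satisfying (3.7) in that round. Then $\rho(w)\le\varepsilon_i=2\varepsilon_{j+1}\le\varepsilon$. Since $R_i\le R_j$, we also have
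$$\phi(w,x_1)\le(\|w-x_1\|+2\|x_1\|)^2\le25R_j^2<\frac{\phi(z_0,x_1)}2.$$
Thus $w$ satisfies (3.9).

*Proof of* (c). By Lemma 2.2 and (3.9),
$$\phi(z_0,x_n)\le\phi(z_0,x_1)-\phi(x_n,x_1)\le2\big(\phi(z_0,x_1)-\phi(y_k,x_1)\big)\le2\omega(\varepsilon).$$
The function $\omega$ is nonnegative and nondecreasing. Suppose that the $U_i$ are demiclosed and that $\omega(\varepsilon)\not\to0$. Then there are $\sigma>0$ and $u_l\in C$ with $\rho(u_l)\to0$ and $\phi(u_l,x_1)\le\phi(z_0,x_1)-\sigma$. The sequence $\{u_l\}$ is bounded, so it has a weak subsequential limit $u$, and $u\in\Omega$ by Lemma 3.1. Weak lower semicontinuity gives $\phi(u,x_1)\le\phi(z_0,x_1)-\sigma$, contrary to the definition of $z_0$. $\square$

## 4. Applications

We first return to the problem of Theorem 1.1.

**Theorem 4.1.** *Let $E$ be uniformly convex and smooth with $\dim E\ge2$, and let $C\subset E$ be nonempty, closed and convex. Let $A\subset E\times E^*$ be maximal monotone, and let $S,T:C\to E$ be closed and demigeneralized with some constants $\eta,\tau<1$. Suppose that $\Omega=F(S)\cap F(T)\cap A^{-1}0\ne\emptyset$, and fix $r>0$. Then the method of Section 3, applied to $S$, $T$ and $Q_r|_C$, converges strongly to $\Pi_\Omega x_1$. Parts* (b) *and* (c) *of Theorem 3.3 hold with $\theta=\min\{1,1-\eta,1-\tau\}$.*

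*Proof.* By Example (2), $Q_r|_C$ is closed and $0$-demigeneralized, with fixed point set $C\cap A^{-1}0$. Apply Theorem 3.3. $\square$

In a Hilbert space, the estimates involve only distances. The next theorem covers the mappings of Example (1).

**Theorem 4.2.** *Let $C$ be a nonempty closed convex subset of a Hilbert space $H$ with $\dim H\ge2$. Let $U_1,\dots,U_m:C\to H$ be closed and demicontractive with a constant $k\in[0,1)$, and suppose that $\Omega=\bigcap_iF(U_i)\ne\emptyset$. Run the method of Section 3 after moving the origin to $x_1$. Then $x_n\to P_\Omega x_1$.*

*Put $d=\operatorname{dist}(x_1,\Omega)$. There is an absolute constant $K_1$ such that, if $0<\varepsilon\le\varepsilon_1$ and*
$$n>K_1\Big(\frac{\max\{d,\varepsilon_1\}}{(1-k)\varepsilon}\Big)^2,$$
*then one of the first $n-1$ test points satisfies $\max_i\|y-U_iy\|\le\varepsilon$ and $\|y-x_1\|\le d$. Moreover,*
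$$\|x_n-P_\Omega x_1\|^2\le2(d^2-d_\varepsilon^2),$$
*where $d_\varepsilon$ is the distance from $x_1$ to $\{y\in C:\max_i\|y-U_iy\|\le\varepsilon\}$.*

*Proof.* The hypotheses are invariant under translation, so we may assume that $x_1=0$. We have $\phi(x,y)=\|x-y\|^2$ and $\delta(t)=1-\sqrt{1-t^2/4}\ge t^2/8$. Apply Theorem 3.3 with $\theta=1-k$ and $D=\max\{d,\varepsilon_1\}$. $\square$

Finally, let $E=L^p[0,1]$ with $1<p<\infty$, and put $\kappa=\max\{p,2\}$. Then $\delta(t)\ge c_pt^\kappa$ for some $c_p>0$; see [7]. Hence the bound in (3.8) is at most
$$K_p\Big(\frac D{\theta\varepsilon}\Big)^\kappa,\tag{4.1}$$
where $K_p$ depends only on $p$. We show that this is optimal up to the factor $K_p$, already for one mapping and for the requirement $\rho(y)\le\varepsilon$ alone. By a *deterministic method* we mean any rule that chooses $y_k\in E$ as a function of $Uy_1,\dots,Uy_{k-1}$. The rule may depend on $\theta$, $D$ and $\varepsilon$.

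**Theorem 4.3.** *Let $C=E=L^p[0,1]$ with $1<p<\infty$, and let $x_1=0$, $\theta\in(0,1]$ and $0<\varepsilon\le D$. For every deterministic method and every positive integer*
$$n\le\Big(\frac D{2\theta\varepsilon}\Big)^{\kappa},$$
*there is a demiclosed $(1-\theta)$-demigeneralized mapping $U:E\to E$ with $F(U)=\{q\}$ and $\|q\|\le D$ such that the points chosen by the method satisfy $\rho(y_k)>\varepsilon$ for $k=1,\dots,n$.*

*Proof.* There are biorthogonal sequences $\{e_i\}\subset E$ and $\{e_i^*\}\subset E^*$ such that
$$\|e_i^*\|=1,\qquad e_i^*\rightharpoonup0,\qquad\Big\|\sum_{i\in I}e_i\Big\|\le(\#I)^{1/\kappa}\quad\text{for every finite set }I.$$
For $p\ge2$, take the indicator functions of disjoint sets of positive measure, normalized in $E$ and in $E^*$ respectively. For $p<2$, take the Rademacher functions for both sequences and use $\|\cdot\|_p\le\|\cdot\|_2$.

We define $U$ at $y_1,\dots,y_n$ as the method chooses these points. A repeated point keeps its earlier value. For a new point $y_k$, choose an unused index $i=i(k)$ with $|\langle y_k,e_i^*\rangle|\le\theta\varepsilon$. The function
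$$\lambda\mapsto\frac{\phi\big(y_k,J^{-1}(Jy_k-\lambda e_i^*)\big)}\lambda=\frac{\|Jy_k-\lambda e_i^*\|^2-\|Jy_k\|^2}\lambda+2\langle y_k,e_i^*\rangle$$
is continuous on $(0,\infty)$ and tends to $\infty$ as $\lambda\to\infty$. It tends to $0$ as $\lambda\to0$, because the derivative of the squared dual norm at $Jy_k$ is $2y_k$. So it takes the value $2\varepsilon$ at some $\lambda_k>0$. Put $Uy_k=J^{-1}(Jy_k-\lambda_ke_i^*)$. Then $Uy_k\neq y_k$ and $\rho(y_k)=2\varepsilon$.

Let $I$ be the set of indices used, and put $q=-2\theta\varepsilon\sum_{i\in I}e_i$. Then $\|q\|\le D$ and $\langle y_k-q,e_{i(k)}^*\rangle\ge\theta\varepsilon$. In particular, $q$ is none of the $y_k$, and
$$2\langle y_k-q,Jy_k-JUy_k\rangle\ge2\lambda_k\theta\varepsilon=\theta\phi(y_k,Uy_k).$$
At all other points put $Uy=q$. There (2.2) gives $2\langle y-q,Jy-JUy\rangle\ge\phi(y,Uy)$. Thus $F(U)=\{q\}$ and $U$ is $(1-\theta)$-demigeneralized.

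If $u_l\rightharpoonup u$ and $u_l-Uu_l\to0$, then $u_l\notin\{y_1,\dots,y_n\}$ for all large $l$. Hence $u_l\to q$ and $u=q$, so $U$ is demiclosed. Since the method is deterministic, it chooses exactly $y_1,\dots,y_n$ when applied to $U$. $\square$
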